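# On the number of features needed in continual single-index learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continual single-index learning, the learner fixes an index, or a few sampled indices, before each task and then fits a link function. We ask how the regret depends on the number $N$ of linear features that are fixed in advance. Consider $T$ adversarial tasks of size $n$, an index in the unit $\ell_1$-ball and covariates in the unit Euclidean ball. The minimax regret is of order $n^{-1/2}+T^{-1/2}$ with one feature and $n^{-1/2}+T^{-1}$ with three, with no logarithm and no dependence on the dimension $d$. Further features help little: for $3\le N\le d/2$, the worst-case total cost of learning the index is of order exactly $1/\log N$. We also determine the regret with three features for every solid index set, which shows that the $\ell_1$ constraint is necessary for the dimension-free rate $1/T$.

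## 1 Introduction

A continual learner meets tasks one after another and carries a representation from each task to the next. In the single-index model of Mai [12], this representation is a vector $\theta\in\mathbb R^d$, and task $t$ is predicted by $h_t(\theta^\top x)$ with a Lipschitz link $h_t$ of its own. Building on the exponentially weighted aggregation (EWA) procedure of [1], Mai draws one index before each task. The resulting regret is of order $d\log(dT)/\sqrt T$, in addition to the cost of learning the links. A Monte Carlo version, MC-EWA, averages over $N$ sampled indices, with no improvement of the rate.

Both algorithms look at a task only through a few linear features chosen before the task begins. This restriction is what makes transfer necessary, since a learner with access to the raw covariates can learn a long task from scratch. We ask what the restriction costs for each number of features.

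Under the normalization of [12], namely $\|\theta\|_1=1$ and bounded $\|x\|_2$, we obtain the following rates, up to universal constants.

| Features per task | Minimax regret |
|---|---|
| $N=1$ | $n^{-1/2}+T^{-1/2}$ |
| $N=2$ | between $n^{-1/2}+T^{-1}$ and $n^{-1/2}+T^{-1}\log\log T$ |
| $N=3$ | $n^{-1/2}+T^{-1}$ |

With three features, the cost of learning the index, summed over all tasks, is therefore bounded by a universal constant. With $N\le d/2$ features this constant is of order $1/\log N$. The lower bounds allow arbitrary prediction rules. One of our three features is pure noise, and sampled indices alone would not do: the total regret of MC-EWA, however its indices are drawn or weighted, grows at least like $\log T$ in high dimension.

To our knowledge, earlier dimension-free or fast rates for representation learning require assumptions on the tasks. For i.i.d. tasks, dimension-free bounds of order $T^{-1/2}$ appear in [13], and the rate $1/T$ for learning a prior appears in [15]. Realizable tasks are treated in [4, 17]. For adversarial sequences, the closest work concerns online optimization in which the learner pays the loss of the better of two points. Bhaskara et al. [3] showed that the total regret is then free of $T$. Their bounds are logarithmic in the number of experts, and polynomial in $d$ for linear or smooth convex losses. Di Gregorio et al. [8] obtain $O(d\log T)$ for bounded convex losses. The loss of an index is not convex, and applying the bounds for experts to a net of indices gives a total regret of order $d\log T$. We remove both factors.

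Section 2 describes the setting and the meta-algorithm. Upper and lower bounds are stated in Section 3. Section 4 supplies a within-task algorithm and derives the minimax rates. Open questions are discussed in Section 5, and Section 6 contains the proofs.

## 2 Continual single-index setting with committed features

### 2.1 Setting

Task $t\in\{1,\dots,T\}$ is a dataset $\mathcal S_t=((x_{t,i},y_{t,i}))_{i\le n}$ with $x_{t,i}\in\mathbb R^d$. The datasets are arbitrary and fixed in advance. A *learner with $N$ features* handles task $t$ as follows:

- it commits, possibly at random, to vectors $u_1,\dots,u_N\in\mathbb R^d$;
- for $i=1,\dots,n$, it sees $(u_j^\top x_{t,i})_{j\le N}$, predicts $\hat y_{t,i}\in[-1,1]$, sees $y_{t,i}$ and pays $\hat\ell_{t,i}=\ell(\hat y_{t,i},y_{t,i})$;
- when the task is over, it receives all of $\mathcal S_t$.

Let $\mathcal H$ be the set of $1$-Lipschitz functions from $\mathbb R$ to $[-1,1]$. The loss of an index $\theta\in\mathbb R^d$ on task $t$, and the compound regret relative to an index set $\Theta$, are
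$$
L_t(\theta)=\inf_{h\in\mathcal H}\frac1n\sum_{i=1}^n\ell\big(h(\theta^\top x_{t,i}),y_{t,i}\big),\qquad
\mathcal R=\frac1{Tn}\sum_{t,i}\hat\ell_{t,i}-\inf_{\theta\in\Theta}\frac1T\sum_{t=1}^TL_t(\theta).
$$
We write $B_p^d$ for the unit $\ell_p$-ball, $\mathcal K$ for the Kullback–Leibler divergence, and $\rho(g)$ for $\int g\,d\rho$. The letters $c,C$ denote positive universal constants that may change from line to line.

**Remark 1.** The class $\mathcal H$ is closed under $h\mapsto h(\lambda\,\cdot)$ for $\lambda\in[0,1]$. Hence the sphere $\|\theta\|_1=1$ of [12] and the ball $B_1^d$ define the same regret.

### 2.2 A randomized strategy with a noise direction

Fix an integer $r\ge2$. We take $r=2$ except when the learner has two features. Let $Z\in\mathbb R^d$ have i.i.d. coordinates with density proportional to $(1+z^2)^{-r-1}$, and let $Z'$ be an independent copy. For a distribution $\rho$ and $\sigma>0$, let $\rho^\sigma$ be the law of the pair
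$$
(\theta+\sigma Z,\ \theta+2\sigma Z'),\qquad \theta\sim\rho\text{ independent of }Z,Z'.
$$
Given a cutoff $\sigma_0\in[0,1]$, put
$$
D(\rho,\mu)=\int_{\sigma_0}^1\mathcal K(\rho^\sigma,\mu^\sigma)\,d\sigma,\qquad \Psi(\rho)=D(\rho,\delta_0).
$$

> **Algorithm 1. Multiscale aggregation with $N\ge3$ features**
>
> **Data** The datasets $\mathcal S_1,\mathcal S_2,\dots$
>
> **Input** A rate $\eta>0$, a cutoff $\sigma_0$ and a within-task algorithm. Put $k=\lfloor N/3\rfloor$.
>
> **Loop** For $t=1,2,\dots$
>
> **i** Let $\pi_t$ minimize $\eta\sum_{s<t}\rho(L_s)+\Psi(\rho)$ over distributions $\rho$ on $\Theta$.
>
> **ii** For $j\le k$, independently draw $\theta^{(j)},\tilde\theta^{(j)}\sim\pi_t$ and a copy $Z^{(j)}$ of $Z$. Commit to these $3k$ vectors.
>
> **iii** Run the within-task algorithm with the candidate indices
> $$A_t=\{\theta^{(j)}+sZ^{(j)},\ \tilde\theta^{(j)}+sZ^{(j)}:\ j\le k,\ s\in[0,1]\}.$$

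For every $\theta\in A_t$, the value $\theta^\top x$ can be computed from the committed features.

**Remark 2.** If $\Psi$ is replaced by the divergence to a prior, Step **i** gives the exponential weights of [1, 12]. Smoothed relative entropy is used as a regularizer in [11], entropies are summed over scales in [2], and heavy-tailed priors come from [7]. Their combination is suited to the $\ell_1$-norm because
$$
\int_0^\infty\log(1+a^2/\sigma^2)\,d\sigma=\pi|a|. \tag{1}
$$

## 3 Regret bounds

### 3.1 Bound with three or more features

The following assumptions hold throughout. They correspond to the convex case of [12], with bounded links and all constants set to one.

**Assumption 1.** *The set $\Theta\subset B_2^d$ is compact, and $\|x_{t,i}\|_2\le1$.*

**Assumption 2.** *For each $y$, the function $\ell(\cdot,y)$ is convex and $1$-Lipschitz on $[-1,1]$.*

Let $\Lambda_t=\min_{\theta\in A_t}L_t(\theta)$. Let $\beta(n)$ bound the expected within-task regret $\mathbb E[\frac1n\sum_i\hat\ell_{t,i}-\Lambda_t]$ on every task. Section 4 provides an algorithm with $\beta(n)=C\sqrt{N/n}$.

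**Theorem 1.** *There is a universal constant $C_0$ such that Algorithm 1 with $\eta=\log(2k)/C_0$ satisfies, for all $T$ and all $\theta\in\Theta$,*
$$
\mathbb E\Big[\frac1{Tn}\sum_{t,i}\hat\ell_{t,i}\Big]-\frac1T\sum_{t=1}^TL_t(\theta)\le\beta(n)+C\sigma_0+\frac{C}{T\log N}\sum_{j=1}^d\min\Big\{|\theta_j|,\frac{\theta_j^2}{\sigma_0}\Big\}.
$$
*For $\sigma_0=0$ the last sum is read as $\|\theta\|_1$. In particular, for $\Theta=B_1^d$ and $\sigma_0=0$,*
$$
\mathbb E\,\mathcal R\le\beta(n)+\frac{C}{T\log N}.
$$

In the last case no parameter depends on $T$ or $d$.

### 3.2 Bounds with one or two features

**Theorem 2.** *Let $\Theta=B_1^d$. There are variants of Algorithm 1 with one and with two features that satisfy, respectively,*
$$
\mathbb E\,\mathcal R\le\beta(n)+\frac C{\sqrt T}\qquad\text{and}\qquad\mathbb E\,\mathcal R\le\beta(n)+\frac{C\log\log(16T)}T.
$$

The variants are described in Section 6.2. The first draws one index per task, as in [12], and removes the factor $d\log(dT)$ from the bound given there.

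### 3.3 Lower bounds

Take the absolute loss with labels in $[-1,1]$. Let $\mathcal R_N^*(\Theta)$ be the infimum, over learners with $N$ features, of the worst-case expected regret.

**Theorem 3.** *The following hold for all $n,T,N\ge1$.*

*(a) $\mathcal R_N^*(\Theta)\ge c/\sqrt n$.*

*(b) If $d\ge2$, then $\mathcal R_1^*(B_1^d)\ge c/\sqrt T$.*

*(c) Suppose that $\Theta$ contains the box $\{\sum_{i\le M}c_if_i:0\le c_i\le a_i\}$, where the $f_i$ are orthonormal and $a_1\ge\dots\ge a_M>0$. Put $a_i=0$ for $i>M$. Then*
$$
T\,\mathcal R_N^*(\Theta)\ge c\sum_{l=1}^Ta_{2Nl}.
$$
*If moreover $T\ge Me^{2N}$, then*
$$
T\,\mathcal R_N^*(\Theta)\ge\frac{cN}{\log(2N)}\sum_{l\ge1}a_{2Nl}.
$$

Call a learner a *mixture* if it commits to $u_1,\dots,u_N\in B_1^d$ and predicts $\sum_jw_jh_j(u_j^\top x)$. Here the probability vector $w$ and the links $h_j\in\mathcal H$ may depend on all earlier observations. MC-EWA, with EWA over $\mathcal H$ inside each task, is a mixture.

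**Proposition 1.** *Let $\Theta=B_1^d$. For every mixture there are datasets on which*
$$
T\,\mathbb E\,\mathcal R\ge\frac12\Big\lfloor\frac{\log\min\{T,d\}}{\log(2N+1)}\Big\rfloor.
$$

## 4 A within-task algorithm

### 4.1 Chained EWA along segments

In all our algorithms, $A_t$ is a union of at most $N$ segments $\{\vartheta_j+sW_j:s\in[0,1]\}$. Here $\vartheta_j\in\Theta$, and $W_j$ is either zero or a copy of $Z$. We use the chaining forecaster of Gaillard and Gerchinovitz [9], after grouping the observations to deal with heavy tails.

For $b\in\{1,2,4,\dots\}$, let $\mathcal X_b$ be the set of $x\in B_2^d$ with $\max_j|W_j^\top x|\le b$. Consider on $\mathcal X_b$ the functions
$$
x\mapsto h(\theta^\top x),\qquad h\in\mathcal H,\ \theta\in A_t.
$$
For $l\ge1$, let $\mathcal F_{b,l}$ be a smallest $2^{-l}$-net of this class in supremum norm, and put $\mathcal F_{b,0}=\{0\}$. Let $\mathcal G_{b,l}$ consist of the differences $f-f'$, with $f\in\mathcal F_{b,l}$ and $f'\in\mathcal F_{b,l-1}$, that have norm at most $3\cdot2^{-l}$.

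Write $[a]$ for $a$ clipped to $[-1,1]$. The extension $\tilde\ell(a,y)=\ell([a],y)+|a-[a]|$ is convex and $1$-Lipschitz in $a\in\mathbb R$.

> **Algorithm 2. Chained EWA within a task**
>
> **Data** The features and labels of one task.
>
> **Input** One EWA forecaster on $\mathcal G_{b,l}$ for each $b$ and each $l\ge1$.
>
> **Loop** For $i=1,\dots,n$
>
> **i** Find the smallest $b$ with $x_{t,i}\in\mathcal X_b$. Let $\hat g_l$ be the current weighted average of $\mathcal G_{b,l}$.
>
> **ii** Predict $[a_i]$, where $a_i=\sum_{l\ge1}\hat g_l(x_{t,i})$.
>
> **iii** Take a subgradient $\nabla_i$ of $\tilde\ell(\cdot,y_{t,i})$ at $a_i$. Update the forecasters of group $b$ with the losses $g\mapsto\nabla_i\,g(x_{t,i})$.

**Proposition 2.** *Algorithm 2 has $\beta(n)\le C\sqrt{N/n}$.*

### 4.2 Minimax rates

Call $\Theta$ *solid* if it remains stable when coordinates are multiplied by numbers in $[-1,1]$. Using a norm of Montgomery-Smith [14], define
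$$
\kappa_T(\Theta)=\max_{\theta\in\Theta}\ \max_{G_1,\dots,G_T}\ \sum_{l=1}^T\|\theta_{G_l}\|_2,
$$
where the $G_l$ are disjoint, possibly empty, sets of coordinates. Define also the *lifetime cost*
$$
\Gamma_N(\Theta)=\sup_{T}\ \limsup_{n\to\infty}\ T\,\mathcal R_N^*(\Theta).
$$

**Corollary 1.** *(a) For every solid $\Theta$,*
$$
c\Big(\frac1{\sqrt n}+\frac{\kappa_T(\Theta)-3}T\Big)\le\mathcal R_3^*(\Theta)\le C\Big(\frac1{\sqrt n}+\frac{\kappa_T(\Theta)}T\Big).
$$
*(b) For $1\le p\le2$, $d\ge6$ and $3\le N\le d/2$, up to universal constants,*
$$
\mathcal R_3^*(B_p^d)\asymp\frac1{\sqrt n}+\frac{\min\{T,d\}^{1-1/p}}T,\qquad\Gamma_N(B_p^d)\asymp\frac{d^{1-1/p}}{\log N}.
$$
*(c) The table in Section 1 holds for $\Theta=B_1^d$ with $d\ge6$, with $\log\log T$ read as $\log\log(16T)$.*

*Proof.* (a) Write $\kappa=\kappa_T(\Theta)$ and take $\sigma_0=2\kappa/T$. If $\kappa=0$, the upper bound is immediate from Theorem 1. If $\sigma_0>1$, it follows from $\mathcal R\le2$.

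Otherwise, no $\theta\in\Theta$ has $T$ disjoint groups of coordinates that each have norm at least $\sigma_0$. So the coordinates with $|\theta_j|\ge\sigma_0$ number fewer than $T$, and their absolute values sum to at most $\kappa$. Split the other coordinates greedily into groups with squared norm in $[\sigma_0^2,2\sigma_0^2)$ and one smaller remainder. Their squares then sum to at most $2T\sigma_0^2$. The sum in Theorem 1 is therefore at most $5\kappa$, and Proposition 2 completes the upper bound.

For the lower bound, take $\theta$ and $(G_l)$ attaining $\kappa$. By solidity, the nonzero vectors $\theta_{G_l}$ span a box inside $\Theta$. Its sides satisfy $\sum_i a_i=\kappa$ and $\sum_i a_i^2\le1$, so
$$
6\sum_la_{6l}\ge\sum_{i\ge6}a_i\ge\kappa-\sqrt5.
$$
Apply Theorem 3(a) and (c).

(b) Hölder's inequality gives $\kappa_T(B_p^d)=\min\{T,d\}^{1-1/p}$. The box with six sides equal to $1/6$ gives $T\mathcal R_3^*\ge c$, which absorbs the term $-3$ in (a). For $\Gamma_N$, use Theorem 1 with $\sigma_0=0$, and Theorem 3(c) with $M=d$ and $a_i=d^{-1/p}$.

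(c) Combine (b), Theorems 2 and 3, and the inequality $\mathcal R_2^*\ge\mathcal R_3^*$. ∎

**Remark 3.** We have $\sup_T\kappa_T(\Theta)=\max_{\theta\in\Theta}\|\theta\|_1$. A family of solid index sets thus has uniformly bounded lifetime cost $\Gamma_3$ if and only if it is bounded in $\ell_1$.

## 5 Discussion and Conclusion

Passing from one committed feature to three changes the total cost of learning the index from $\sqrt T$ to a constant. Passing from three to $d/2$ gains only a factor $\log d$ in the worst case. The $\ell_1$ normalization of [12] is exactly the condition under which this constant is free of the dimension.

Three points remain open. We do not know whether the factor $\log\log T$ is necessary with two features. Our lower bound of order $1/\log N$ uses a number of tasks exponential in $N$, and extra features may be worth more over shorter horizons. Finally, Step **i** of Algorithm 1 is a convex problem over measures, which we do not claim can be solved efficiently.

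## 6 Proofs

We begin with two standard inequalities. Let
$$
H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le\min\{2,\mathcal K(Q,P)\}.
$$
For a function $g$, an event $E$ and $\lambda>0$,
$$
|P(g)-Q(g)|\le H(P,Q)\sqrt{2P(g^2)+2Q(g^2)}, \tag{2}
$$
$$
Q(E)\le e^\lambda P(E)+\mathcal K(Q,P)/\lambda. \tag{3}
$$
The first is the Cauchy–Schwarz inequality. The second is the Donsker–Varadhan inequality for $\lambda\mathbf 1_E$, combined with $e^\lambda-1\le\lambda e^\lambda$.

Put $\|v\|_{(t)}=\frac1n\sum_i|v^\top x_{t,i}|$. The analysis of the meta-algorithm uses only the following properties of $L_t$, both immediate from its definition:
$$
|L_t(\theta)-L_t(\theta')|\le\|\theta-\theta'\|_{(t)},\qquad\sup L_t-\inf L_t\le2. \tag{4}
$$

**Lemma 1.** *We have $\mathbb E|Z^\top x|^{2r}\le1$ for $x\in B_2^d$, and hence $\mathbb E\|Z\|_{(t)}^{2r}\le1$. Moreover,*
$$
\Psi(\delta_\theta)\le2\pi(r+1)\sum_j\min\{|\theta_j|,\theta_j^2/\sigma_0\}.
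$$

*Proof.* Write $Z_j=g_j/\chi_j$, where $g_j$ is standard Gaussian and $\chi_j^2$ is an independent chi-squared variable with $2r+1$ degrees of freedom. Then $\mathbb E\chi_j^{-2r}=1/(2r-1)!!$. For a unit vector $x$, Jensen's inequality gives
$$
\mathbb E|Z^\top x|^{2r}=(2r-1)!!\ \mathbb E\Big(\sum_jx_j^2\chi_j^{-2}\Big)^r\le1.
$$
By Jensen's inequality and symmetry, the divergence of the law of $Z_1+a$ from that of $Z_1$ is
$$
(r+1)\,\mathbb E\log\Big(1+\frac{2aZ_1+a^2}{1+Z_1^2}\Big)\le(r+1)\log(1+a^2).
$$
Thus $\mathcal K(\delta_\theta^\sigma,\delta_0^\sigma)\le2(r+1)\sum_j\log(1+\theta_j^2/\sigma^2)$. Integrate each term over $\sigma$, using either (1) or $\log(1+z)\le z$. ∎

**Lemma 2.** *The minimizers $\pi_t$ exist, and for every $\theta\in\Theta$,*
$$
\sum_{t=1}^T\Big[\pi_{t+1}(L_t)+\frac{D(\pi_{t+1},\pi_t)}\eta\Big]\le\sum_{t=1}^TL_t(\theta)+\frac{\Psi(\delta_\theta)}\eta.
$$
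*The same holds when $D$ is a positive combination of divergences with different parameters $r$.*

*Proof.* Let $F_t$ be the objective in Step **i**. It is finite by convexity and Lemma 1. It is weakly lower semicontinuous by the same property of $\mathcal K$ and Fatou's lemma. Since $\Theta$ is compact, it has a minimizer.

We now use Csiszár's argument [6]. Put $\rho_a=(1-a)\pi_t+a\rho$. Expanding the logarithms at each scale gives
$$
(1-a)F_t(\pi_t)+aF_t(\rho)=F_t(\rho_a)+(1-a)D(\pi_t,\rho_a)+aD(\rho,\rho_a).
$$
As $F_t(\rho_a)\ge F_t(\pi_t)$, we get $F_t(\rho)-F_t(\pi_t)\ge D(\rho,\rho_a)$. Let $a\downarrow0$, use lower semicontinuity, and take $\rho=\pi_{t+1}$. This yields
$$
F_{t+1}(\pi_{t+1})\ge F_t(\pi_t)+D(\pi_{t+1},\pi_t)+\eta\,\pi_{t+1}(L_t).
$$
Sum over $t$, and use $F_1\ge0$ and $F_{T+1}(\pi_{T+1})\le F_{T+1}(\delta_\theta)$. ∎

### 6.1 Proof of Theorem 1

Fix a task. Abbreviate $L=L_t$, $\|\cdot\|=\|\cdot\|_{(t)}$, $\mu=\pi_t$ and $\rho=\pi_{t+1}$, and put
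$$
\mathcal K_\sigma=\mathcal K(\rho^\sigma,\mu^\sigma),\qquad H_\sigma=H(\rho^\sigma,\mu^\sigma).
$$
We compare $\mathbb E\Lambda_t$ with $\rho(L)$ separately above and below a quantile, as in [3]. The likelihood ratio of $\rho$ to $\mu$ is bounded in that work. Here the two measures may be mutually singular, and we can use only their smoothed versions.

**Lemma 3.** *For $u\in(0,2]$, let $\Delta(u)=8\sum_{l\ge1}2^{-l}H_{2^{-l}u}$. If $\psi$ is $1$-Lipschitz for $\|\cdot\|$ and takes values in an interval of length $u$, then*
$$
|\mu(\psi)-\rho(\psi)|\le u\Delta(u).
$$
*Moreover, $\int_0^2\Delta(u)^2\,du\le400\int_0^1H_\sigma^2\,d\sigma$.*

*Proof.* Center $\psi$ so that $|\psi|\le u/2$. Put $\sigma_l=2^{-l}u$ for $l\ge1$, and let $g_0(v,v')=\psi(v')$ and $g(v,v')=\psi(v)-\psi(v')$. Since $\mathbb E\psi(\theta+\sigma Z)\to\psi(\theta)$ uniformly as $\sigma\to0$, telescoping gives
$$
\mu(\psi)=\mu^{\sigma_1}(g_0)+\sum_{l\ge1}\mu^{\sigma_l}(g),
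$$
and likewise for $\rho$. Under $\mu^\sigma$ or $\rho^\sigma$, the second moment of $g$ is at most $\sigma^2\mathbb E\|Z-2Z'\|^2\le9\sigma^2$. By (2),
$$
|\mu(\psi)-\rho(\psi)|\le uH_{\sigma_1}+6\sum_{l\ge1}\sigma_lH_{\sigma_l}\le u\Delta(u).
$$
Minkowski's inequality and a change of variables give
$$
\|\Delta\|_{L^2(0,2)}\le8\sum_{l\ge1}2^{-l/2}\|H\|_{L^2(0,1)}\le20\|H\|_{L^2(0,1)}.\qquad∎
$$

In the next two lemmas, $\tau$ is a number and $\Lambda$ is a random variable, both in $[\inf L,\sup L]$.

**Lemma 4.** *Suppose that $\Lambda$ is at most the minimum of $L$ over $2k$ independent draws from $\mu$, and that $\mathbb P(\Lambda>\tau)\le1/(8k)$. Then*
$$
\mathbb E(\Lambda-\tau)_+\le\frac34\,\rho\big((L-\tau)_+\big)+\frac Ck\int_0^1\min\{1,\mathcal K_\sigma\}\,d\sigma.
$$

*Proof.* For $u\in(0,1]$, put $q=\rho(L>\tau+2u)$ and $\Delta=\Delta(u)$. Lemma 3, applied to $\psi=\min\{u,(L-\tau-2u)_+\}$, gives $\mu(L>\tau+3u)\le q+\Delta$. Therefore
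$$
\mathbb P(\Lambda>\tau+3u)\le\min\Big\{\frac1{8k},(q+\Delta)^{2k}\Big\}\le\frac q2+\frac{2\Delta^2}k.
$$
For the last inequality, use the first term of the minimum if $q\ge1/4$ or $\Delta\ge1/4$. Otherwise use $(q+\Delta)^{2k}\le4^{1-k}(2q^2+2\Delta^2)$. Now integrate over $u$, multiply by $3$, and apply the second part of Lemma 3. ∎

Below the quantile we test for the events
$$
E_u=\{(v,v'):\ L(v)<\tau-0.99u\ \text{ and }\ L(v')<\tau-0.99u\}
$$
at the scales $\sigma(u)=10^{-4}u$.

**Lemma 5.** *Let $0<\alpha\le15/16$. Suppose that*
$$
\mu^{\sigma(u)}(E_u)\le\alpha\,\mathbb P(\Lambda<\tau-0.98u)\qquad\text{for all }u\in(0,2]. \tag{5}
$$
*Then*
$$
\rho\big((\tau-L)_+\big)\le\mathbb E(\tau-\Lambda)_++C\int_0^1\min\Big\{1,\frac{\mathcal K_\sigma}{\log(1/\alpha)}\Big\}\,d\sigma.
$$

*Proof.* If $L(\theta)<\tau-u$, the noisy pair lies in $E_u$ whenever $\|Z\|\le100$ and $\|Z'\|\le50$. By Markov's inequality for second moments, this has probability at least $0.999$. Take $\lambda=\log(0.97/\alpha)\ge\frac12\log(1/\alpha)$. Then (3) and (5) give
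$$
0.999\,\rho(L<\tau-u)\le\rho^{\sigma(u)}(E_u)\le0.97\,\mathbb P(\Lambda<\tau-0.98u)+\min\{1,\mathcal K_{\sigma(u)}/\lambda\}.
$$
Integrate over $u\in(0,2]$ and use $0.97/0.98<0.999$. ∎

*Proof of Theorem 1.* Take $\Lambda=\Lambda_t$, and choose a quantile $\tau$ with
$$
\mathbb P(\Lambda>\tau)\le\frac1{8k},\qquad\mathbb P(\Lambda<\tau)\le1-\frac1{8k}.
$$
Lemma 4 applies because $A_t$ contains the $2k$ sampled indices. It remains to verify (5), and this is where the noise direction is used.

Fix $u$, put $a=\tau-0.99u$, and define
$$
\phi(\theta)=\mathbb P\Big(\min_{s\in[0,1]}L(\theta+sZ)<a\Big).
$$
The two noisy copies of $\theta$ are conditionally independent, and $2\sigma(u)\le1$. Hence $\mu^{\sigma(u)}(E_u)\le\mu(\phi^2)$.

Consider one triple $(\theta,\tilde\theta,Z)$ drawn by the algorithm. Let $B$ be the indicator that $L<a$ somewhere on its two segments. Put $S=\mathbb EB$ and $\bar\phi(\theta)=\mathbb E[B\mid\theta]$, so that $\bar\phi\ge\phi$. The variables $\bar\phi(\theta)-S$ and $\bar\phi(\tilde\theta)-S$ are the projections of $B-S$ onto two orthogonal subspaces of $L^2$. Therefore $2\operatorname{Var}\bar\phi(\theta)\le S(1-S)$, and
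$$
\mu(\phi^2)\le S^2+\frac{S(1-S)}2=\frac{S(1+S)}2.
$$

The $k$ triples are independent, so
$$
P:=\mathbb P(\Lambda<a)=1-(1-S)^k\le1-\frac1{8k}.
$$
It follows that $S\le P$ and, since $8k\le8^k$, that $S\le7/8$. By convexity we also have $kS\le-\log(1-P)\le\frac87P\log(8k)$. Thus (5) holds with
$$
\alpha=\frac{15}{16}\min\Big\{1,\frac{8\log(8k)}{7k}\Big\},\qquad\text{for which}\quad\log(1/\alpha)\ge c\log(2k).
$$

Adding the conclusions of Lemmas 4 and 5 gives a universal $C_0$ such that
$$
\mathbb E\Lambda_t-\rho(L)\le C_0\int_0^1\min\Big\{1,\frac{\mathcal K_\sigma}{\log(2k)}\Big\}\,d\sigma\le C_0\sigma_0+\frac{C_0\,D(\rho,\mu)}{\log(2k)}.
$$
This argument holds for arbitrary $\mu$ and $\rho$, so $C_0$ does not depend on $\eta$. With $\eta=\log(2k)/C_0$, sum over $t$ and apply Lemmas 2 and 1. ∎

### 6.2 Proof of Theorem 2

We take $\sigma_0=0$ and keep the notation of Section 6.1.

*One feature.* Use $\eta=T^{-1/2}$, and let $A_t$ consist of one draw from $\pi_t$. Lemma 3 with $\psi=L/2$ gives $|\mu(L)-\rho(L)|\le4\Delta(u)$ for all $u\in[1,2]$. Squaring and integrating over this interval, we obtain
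$$
\mathbb E\Lambda_t-\rho(L)\le80\sqrt{D(\rho,\mu)}\le D(\rho,\mu)/\eta+1600\,\eta.
$$
Lemmas 2 and 1 give the result.

*Two features.* Put
$$
r'=2+\lceil\log T\rceil,\qquad r=2+\lceil\log r'\rceil,\qquad\varepsilon=\frac1{100r'}.
$$
In Step **i**, use $D=D_r+\varepsilon D_{r'}$, where the subscript is the parameter of the noise. Draw $\theta,\tilde\theta\sim\pi_t$ and a vector $Z$ with parameter $r$. Then proceed in one of two ways:

- with probability $1-\varepsilon$, commit to $(\theta,\tilde\theta)$ and use these two candidates, so that $\Lambda_t=\Lambda':=\min\{L(\theta),L(\tilde\theta)\}$;
- otherwise, commit to $(\theta,Z)$ and use one segment, so that $\Lambda_t=\Lambda'':=\min_{s\in[0,1]}L(\theta+sZ)$.

Let $\tau$ be a $7/8$-quantile of $\Lambda'$. Lemma 4 applies to $\Lambda'$ with $k=1$.

To bound $\Lambda''$ above $\tau$, use the noise with parameter $r'$ at scale $\sigma=u/2$. It satisfies $\mathbb P(\|Z\|>2)\le4^{-r'}\le1/T$. For $E=\{(v,v'):L(v)>\tau+2u\}$ we have $\mu^\sigma(E)\le2\rho^\sigma(E)+2H_\sigma^2$. Therefore
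$$
\mu(L>\tau+3u)\le\mu^\sigma(E)+1/T\le2\rho(L>\tau+u)+2H_\sigma^2+3/T.
$$
Integrating over $u\in(0,1]$ and using $\Lambda''\le L(\theta)$ gives
$$
\mathbb E(\Lambda''-\tau)_+\le6\rho\big((L-\tau)_+\big)+12D_{r'}(\rho,\mu)+9/T. \tag{6}
$$

Next we verify (5) for $\Lambda_t$, using the noise with parameter $r$. Put $a=\tau-0.98u$ and $q=\mu(L<a)$. From $\mathbb P(\Lambda'<a)=q(2-q)\le7/8$ we get $q\le0.74\,\mathbb P(\Lambda'<a)$.

Suppose now that $L(\theta)\ge a$. The first noisy copy meets its condition in $E_u$ only if $\|Z\|>100$, which has probability at most $100^{-2r}\le\varepsilon/2$. Independently, the second copy meets its condition with probability at most $\mathbb P(\Lambda''<a\mid\theta)$. Hence
$$
\mu^{\sigma(u)}(E_u)\le0.74\,\mathbb P(\Lambda'<a)+\frac\varepsilon2\,\mathbb P(\Lambda''<a)\le\frac34\,\mathbb P(\Lambda_t<a).
$$

Since $3/4+6\varepsilon\le1$, Lemmas 4 and 5 together with (6) yield
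$$
\mathbb E\Lambda_t\le\rho(L)+C_1D(\rho,\mu)+1/T
$$
for a universal $C_1$. Take $\eta=1/C_1$ and apply Lemma 2. By Lemma 1, $\Psi(\delta_\theta)\le C(r+\varepsilon r')\le C\log\log(16T)$ on $B_1^d$. ∎

### 6.3 Proof of Theorem 3

We draw the tasks at random, independently of the learner, with i.i.d. observations inside each task. Call $|y|-|y-\hat y|$ the *gain* of a prediction, and average the gains within each task. Then $T\mathcal R$ is the total gain of the best index and links, minus that of the learner. The zero link always has gain zero. No prediction has positive expected gain when $0$ is a conditional median of $y$ given the features.

**(a)** Take $x=0$ and uniform labels in $\{-1,1\}$. The learner has expected gain zero. The best constant link has expected gain $\mathbb E|\frac1n\sum_iy_{t,i}|\ge(2n)^{-1/2}$.

**(b)** Let $x$ be uniform on $[-\frac12,\frac12]^2\times\{0\}^{d-2}$. Give each task an independent uniform type $j\in\{1,2\}$ and the labels $y=(\frac16-|x_j|)_+$. The index $e_j$ gains $1/36$ in expectation on a task of type $j$.

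Suppose that the committed vector $u$ has $|u_1|\le|u_2|$; the other case is symmetric. Given $u^\top x$, the variable $x_1$ is uniform on the intersection of $[-\frac12,\frac12]$ with an interval of length at least $1$. This intersection contains one of $\pm\frac12$, so at most half of it lies in $(-\frac16,\frac16)$. The learner thus gains nothing on type $1$, and at most $1/72$ per task on average. If $T_j$ is the number of tasks of type $j$, then
$$
T\,\mathbb E\mathcal R\ge\frac{\mathbb E\max\{T_1,T_2\}}{36}-\frac T{72}=\frac{\mathbb E|T_1-T_2|}{72}\ge c\sqrt T.
$$

**(c)** Put $m=2N$. We first construct many indices, of which any $N$ features can capture only a few.

**Lemma 6.** *There is a universal $\delta\in(0,\frac12]$ with the following property. For every $N$, there are $\lfloor e^{6N}\rfloor$ points in $[\frac12,1]^m$ such that every subspace of dimension at most $N$ is within distance $\delta\sqrt m$ of fewer than $3N$ of them.*

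*Proof.* Draw the points independently and uniformly. The $m\times N$ matrices with orthonormal columns have a $\delta$-net in operator norm of size at most $(3/\delta)^{mN}$. A point within $\delta\sqrt m$ of the range of such a matrix is within $2\delta\sqrt m$ of the range of the nearest net element.

An $N$-dimensional ball of radius $s$ has volume at most $(s\sqrt{2\pi e/N})^N$. Decompose a random point along a fixed $N$-dimensional subspace and its orthogonal complement. The point is within $2\delta\sqrt m$ of the subspace with probability at most
$$
2^m(4\pi e)^N(2\delta)^N=(32\pi e\delta)^N.
$$
By a union bound, the construction fails with probability at most
$$
(3/\delta)^{2N^2}\big(e^{6N}(32\pi e\delta)^N\big)^{3N}=\big(9(32\pi e^7)^3\delta\big)^{N^2},
$$
which is below $1$ for small $\delta$. ∎

*The task attached to a point.* Put $\omega=\delta/8$ and $\gamma=\omega/128$, and define
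$$
\varphi(z)=\big(\omega/8-\operatorname{dist}(z,\omega\mathbb Z)\big)_+\in[0,16\gamma].
$$
Periodic links are a known way to hide a direction, see e.g. [16].

Let $X$ be Gaussian, with any mean and with standard deviation at least $\delta/4$. Its density $f$ has total variation $2\max f$, so
$$
\Big|\omega\sum_{j\in\mathbb Z}f(z+j\omega)-1\Big|\le2\omega\max f<\frac12.
$$
The function $\varphi$ is nonzero on a quarter of each period, and its average is $2\gamma$. Hence
$$
\mathbb P(\varphi(X)\ne0)\le3/8,\qquad\gamma\le\mathbb E\varphi(X)\le3\gamma. \tag{7}
$$

Fix $b\in(0,1]$ and a point $v$ from Lemma 6. In task $v$, draw $x\sim\mathcal N(0,I_m/(16m))$ and set $y=b\varphi(v^\top x)$. If $\|x\|_2>1$, replace $(x,y)$ by $(0,0)$. By Gaussian concentration, this happens with probability $\xi\le e^{-9m/2}$.

The index $bv$ with the link $b\varphi(\cdot/b)\in\mathcal H$ predicts every unreplaced label exactly. A replacement changes its gain by at most $32\gamma b$. Since $\|v\|_2\ge\sqrt m/2$, (7) shows that its expected gain is at least $(1-32\xi)\gamma b\ge0.99\gamma b$.

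The learner's features depend only on the projection of $x$ onto a subspace $U\subset\mathbb R^m$ of dimension at most $N$. Say that $v$ is *caught* if $\operatorname{dist}(v,U)\le\delta\sqrt m$. In that case the learner's expected gain is at most $\mathbb Ey\le3\gamma b$.

If $v$ is not caught, then before replacement $v^\top x$ is conditionally Gaussian given this projection, with standard deviation at least $\delta/4$. By (7), zero is a conditional median of $y$. Clipping predictions to $[0,16\gamma b]$ only increases the gain, and replaced observations give no positive gain. The learner's expected gain is therefore at most $16\gamma b\xi$.

*The sequence of tasks.* Let $R=36N+1$, and take an integer $J$ with $1\le J\le1+m/\log R$. As $R^J\le e^{6N}$, we can choose a set $V_0$ of $R^J$ points from Lemma 6. In phase $j=1,\dots,J$, draw $R^{J-j}$ points from $V_{j-1}$ uniformly without replacement. Present their tasks in the order drawn, and call their set $V_j$. There are at most $2R^{J-1}\le2e^m$ tasks in total, and exactly one if $J=1$.

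Given the past, each draw in phase $j$ is uniform over at least $(R-1)R^{J-j}$ points. So the expected number of caught points in a phase is at most $3N/(R-1)=1/12$. The single point $v^*$ of $V_J$ appears once in every phase. Use the index $bv^*$, with the zero link on all other tasks. Its expected total advantage over the learner is at least
$$
\gamma b\Big(0.99J-\frac J4-32e^{-7m/2}\Big)\ge\frac{\gamma bJ}2. \tag{8}
$$

*Combining blocks.* Split $f_1,f_2,\dots$ into consecutive blocks of $m$ vectors. Run the construction independently in the span of each complete block, one block after another, with $b=a_{ml}$ in block $l$. The sum of the winning indices lies in the box. The blocks are orthogonal, so the advantages (8) add up. Fill any remaining tasks with $(0,0)$.

Taking $J=1$ and at most $T$ blocks proves the first inequality. For the second, take $J=1+\lfloor m/\log R\rfloor\ge cN/\log(2N)$ and all complete blocks. This uses at most $Me^{2N}$ tasks. ∎

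### 6.4 Proof of Proposition 1

Let $R=2N+1$, and let $J$ be the largest integer with $R^J\le\min\{T,d\}$. Use the phases of Section 6.3 with $V_0=\{e_1,\dots,e_{R^J}\}$. In task $e_i$, the label is a uniform sign and $x=ye_i$. The winning index gains $1$ in each phase.

The expected gain of a mixture on one observation of task $e_i$ is
$$
\frac12\sum_jw_j\big(h_j(u_j^\top e_i)-h_j(-u_j^\top e_i)\big)\le\sum_j|u_j^\top e_i|.
$$
Summed over $i$, the right-hand side is at most $N$. The mixture therefore gains at most $N/(R-1)=1/2$ per phase in expectation. ∎

### 6.5 Proof of Proposition 2

We use two known results.

- With $K$ experts, losses in $[0,1]$ and rate $\sqrt{8\log K/i}$ in its $i$-th round, EWA has regret at most $2\sqrt{n'\log K}$ after any number $n'$ of rounds [5, Theorem 2.3]. We run each forecaster in this way after rescaling its losses.
- On an interval of length $w\ge1$, the class $\mathcal H$ has an $\epsilon$-net in supremum norm of logarithmic size at most $Cw/\epsilon$, for $\epsilon\le1$ [10].

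On $\mathcal X_b$, the arguments of the links lie in $[-1-b,1+b]$. Combining a net of links with a grid for $s$ and a choice of segment gives $\log|\mathcal G_{b,l}|\le Cb\,2^l\log(2N)$.

Every comparator is a sum $\sum_lg_l$ with $g_l\in\mathcal G_{b,l}$. Let $n_b$ be the number of observations in group $b$. By convexity of $\tilde\ell$, the total regret on this group is at most
$$
\sum_{l\ge1}\sum_i\nabla_i\,(\hat g_l-g_l)(x_{t,i})\le C\sum_{l\ge1}2^{-l}\sqrt{n_b\,b\,2^l\log(2N)}\le C\sqrt{n_b\,b\log(2N)}.
$$
Lemma 1 gives $\mathbb E|W_j^\top x|^4\le1$, so
$$
\mathbb En_b\le n\min\{1,16N/b^4\}\le4n\sqrt N/b^2.
$$
By Jensen's inequality and a sum over dyadic $b$, the expected total regret is at most $C\big(n\sqrt N\log(2N)\big)^{1/2}\le C\sqrt{nN}$. Divide by $n$. ∎
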